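\documentclass[prl,aps,onecolumn]{revtex4}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\e}{\epsilon}
\newcommand{\Sol}{\mathcal{S}}
\newcommand{\Gi}{\mathcal{G}}
\newcommand{\st}{s_{\rm tot}}
\newcommand{\pf}{\noindent{\em Proof.}\ }
\newcommand{\eop}{\hfill$\square$\medskip}

\begin{document}

\title{Largest cluster and geometric complexity in random graph coloring with many colors}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We determine the size of the largest cluster of solutions, and the number of
clusters around a typical solution, for the $q$-coloring of Erd\H{o}s-R\'enyi
graphs. The results are rigorous, asymptotic in large $q$, and hold with
relative accuracy $O(\e)$ for mean degrees $c$ between $(1+\e)q\ln q$ and
$2q\ln q-C_0(\e)q$. In this range typical solutions lie in tiny clusters. Yet
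one connected cluster has almost the total entropy $\st$: it falls short by
$(4q/ec)\,e^{-\st}$, and no cluster does better. It comes within distance
$e^{-\st}$ of every solution. Up to color permutations, this is also the gap
that surrounds the cluster of a typical solution. Beyond the gap, the geometric
complexity is $\Sigma_d(d)=d\,(\st+\ln d)$.
\end{abstract}

\maketitle

A constraint satisfaction problem (CSP) asks for values of $N$ discrete
variables that obey $M$ constraints. When the constraints are random, the shape
of the set $\Sol$ of solutions is thought to govern both the thermodynamics of
the problem and the behavior of search algorithms. A standard example is
$q$-coloring ($q$-COL), where adjacent nodes of a graph must receive different
colors out of $q$.

The cavity method predicts that $\Sol$ breaks into distant clusters well before
it becomes empty~\cite{MPZ}. To describe this Hard-SAT phase, M\'ezard,
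Palassini and Rivoire~\cite{MPR} introduced two functions. The entropic
complexity $\Sigma_s(s)$ counts clusters by their internal entropy, and ends at
the entropy $s_{\rm max}$ of the largest one. The geometric complexity
$\Sigma_d(d)$ counts clusters by their distance from a reference assignment, and
starts at a threshold $d_{\rm min}$. They evaluated both numerically for $q=3$,
within a one-step replica symmetry breaking Ansatz. The entropic method was
carried over to general $q$ in Ref.~\onlinecite{ZK}.

Rigorous work mostly concerns large $q$. In terms of the mean degree $c=2M/N$,
the set $\Sol$ is connected up to $c\sim q\ln q$~\cite{AF} and nonempty up to
$c\sim2q\ln q$~\cite{AN}. In between, {\em almost all}\/ solutions lie in small,
well separated, frozen clusters~\cite{ACO,Molloy}. Close to the colorability
threshold, the condensation point is known~\cite{BCHRV} and every solution is
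frozen~\cite{CO}. For random regular NAE-SAT with long clauses, the entropic
cavity formula has been proved~\cite{SSZ}. These results determine neither
$s_{\rm max}$ nor the distances between clusters in the bulk of the Hard-SAT
phase of $q$-COL. That rare clusters can differ greatly from typical ones is
known from the binary perceptron~\cite{Baldassi,ALS}.

In this Letter we compute $s_{\rm max}$, $d_{\rm min}$ and $\Sigma_d(d)$ for
large $q$, without any Ansatz. Let $G$ be a uniformly random graph with $N$
nodes and $M=\lfloor cN/2\rfloor$ edges. Fix $\e\in(0,1/2)$. Throughout, we
assume
\begin{equation}\label{range}
q\ge C_0,\qquad (1+\e)\,q\ln q\le c\le 2q\ln q-C_0\,q ,
\end{equation}
where $C_0=C_0(\e)$ is a sufficiently large constant. ``With high probability''
(w.h.p.) refers to $N\to\infty$ at fixed $q$ and $c$. The {\em entropy}\/ of a
set is $N^{-1}$ times the logarithm of its size. The {\em distance}\/ between
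two assignments is the fraction of nodes on which they differ, and for sets we
take the minimum. {\em Clusters}\/ are the connected components of $\Sol$ under
moves that change at most $\delta N$ nodes, for any fixed $\delta\in(0,q^{-2}]$.

For $q\ge3$ and $c\le2(q-1)\ln(q-1)$, the entropy of $\Sol$ converges in
probability to $\st=\ln q+(c/2)\ln(1-1/q)$~\cite{ACO,BCE}. We set
\begin{equation}
L=c/q,\qquad m=e^{L/2},\qquad d_*=m/q=e^{-\st}\,[1+O(L/q)] .
\end{equation}
For $c=\gamma q\ln q$ with $1<\gamma<2$, this gives $d_*=q^{\gamma/2-1}$.

\begin{theorem}\label{T1}
Under (\ref{range}), w.h.p.\ there is a set $\Gi\subset\Sol$, connected by
single-node recolorings, of entropy at least $\st-(4/e+\e)\,d_*/L$. The union of
all clusters of entropy larger than $\e$ has entropy at most
$\st-(4/e-\e)\,d_*/L$. In particular, $s_{\rm max}$ lies between these two
values.
\end{theorem}

\begin{theorem}\label{T2}
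Under (\ref{range}), let $\varsigma$ be a uniformly random solution. The
following hold w.h.p.

(a) Every solution is within distance $(1+\e)d_*$ of $\Gi$.

(b) The cluster of $\varsigma$ has entropy at most $q^{-\e/100}$. Every solution
within distance $(1-\e)d_*$ of this cluster lies in an image of it under a color
permutation.

(c) For $(1+\e)d_*\le d\le1$, let $e^{N\Sigma_d(d)}$ be the number of clusters
within distance $d$ of $\varsigma$. Then
\[
(1-\e)\,d\ln(d/d_*)\le\Sigma_d(d)\le(1+\e)\,d\ln(d/d_*) .
\]
\end{theorem}

Thus moves of $(1+\e)d_*N$ nodes connect all of $\Sol$, while moves of
$(1-\e)d_*N$ nodes do not.

The scale $m$ has a simple origin. The union of $a$ color classes spans a graph
of mean degree about $aL$, whose $a$-colorings have annealed entropy about
$\ln a-L/2$. About $m$ classes must therefore be rearranged together. We show
that this can be done one node at a time when the smallest classes have suitably
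graded sizes, and that it is otherwise very unlikely to be possible. The cheapest
grading produces the constant $4/e$.

We use the following notation. Put $\nu=N/c$ and call $w(S)=|S|/\nu$ the
{\em mass}\/ of a set of nodes. The graph has mass $c$, and an average color
class has mass $L$. The letter $C$ and the symbol $O(\cdot)$ stand for constants
that depend only on $\e$, and not on $C_0$. The symbol $o(N)$ refers to
$N\to\infty$. Let $h(t|t_0)=t\ln(t/t_0)-t+t_0\ge0$. For $t_0\le1/4$,
\begin{equation}\label{elem}
h(t|t_0)-\frac{t^2}{2}\ge
\begin{cases}-28\,t_0^2,& t\le e^2t_0,\\ t\,g(t),& t\ge e^2t_0,\end{cases}
\qquad g(t)=\ln\frac{t}{t_0}-1-\frac t2 .
\end{equation}
The function $g$ is concave, and $g(e^2t_0)>0$.

\paragraph*{Building a giant cluster --}
We first need nearly optimal independent sets inside {\em every}\/ large set of
nodes. Let $\eta=L^{-4}$, $\mu(x)=xe^{x/2-1}$ and $W_0=(1+4\eta)\mu(L/2)$.

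\begin{lemma}\label{ind}
Fix $x\in[L/2,3L]$. W.h.p.\ every set of mass at least $(1+\eta)\mu(x)$ contains
an independent set of mass at least $x$. Also, every nonempty set $S$ of mass at
most $W_0$ spans fewer than $2W_0|S|$ edges.
\end{lemma}

The proof combines Bollob\'as' use of many independent sets at
once~\cite{Bollobas} with Frieze's pairing of a second moment and a
concentration bound~\cite{Frieze}. The concentration bound is of a standard type
for Poisson functionals~\cite{Wu}.

\pf Give each pair of nodes a Poisson number of edges of mean $1/\nu$. The
underlying simple graph has $M$ edges with probability of order $N^{-1/2}$, and
is then distributed as $G$. So it suffices to bound the failure probability by a
constant times $1/N$. For the second claim, a union bound over sets of $n$ nodes
and mass $w\le W_0$ gives
\[
\sum_n\Big[\frac{ec}{w}\Big(\frac{ew}{4W_0}\Big)^{2W_0}\Big]^n
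\le\sum_{1\le n\le\nu W_0}\Big(\frac{n}{2\nu W_0}\Big)^n ,
\]
which is of that order.

For the first claim, put $W=(1+\eta)\mu(x)\ge e^{L/4}$ and fix a set $S$ of
$\lceil\nu W\rceil$ nodes. Let $\hat x=x+\eta/2$, so that
$\ln(W/\hat x)\ge\hat x/2-1+\eta/2$. Let $\rho=\hat x/W$ and
$k=\lceil W^{3/2}\rceil$. Consider all tuples $(I_1,\dots,I_k)$ of subsets of
$S$ whose $2^k$ atoms have prescribed sizes. We choose these sizes so that, up to
rounding, a random node of $S$ belongs to the $I_j$ independently with
probability $\rho$. Let $F$ be the minimum over such tuples of $\sum_je(I_j)$,
where $e(I)$ counts the edges inside $I$. If $S$ contains no independent set of
mass at least $x$, then $F\ge\nu k\eta/3$, since deleting one end of each edge
makes a set independent.

{\em Second moment.} For two tuples put $t_{ij}=w(I_i\cap I'_j)$. The
probability that both have $\sum e=0$ exceeds the product of the two
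probabilities by a factor at most $\exp(\nu\sum t_{ij}^2/2)$. Let $Z,Z'$ be the
membership vectors of a random node. Two random tuples produce a given joint law
of $(Z,Z')$ with probability $\exp[-\nu W\,I(Z;Z')+o(N)]$, where $I$ is the
mutual information. Each vector has independent coordinates, so
$I(Z;Z')\ge\sum_{ij}I(Z_i;Z'_j)$. With $t=t_{ij}$ and $t_0=\hat x^2/W$,
\[
W\,I(Z_i;Z'_j)-t^2/2\ \ge\ h(t|t_0)+2h(\hat x-t\,|\,\hat x-t_0)-t^2/2 .
\]
For $t\le\hat x/2$ this is at least $-28t_0^2$, by (\ref{elem}) and
$g(\hat x/2)>0$. For $t=(1-v)\hat x$ with $v\le1/2$, it is at least $\hat x$
times
\[
(1-v)\Big[\frac{\hat xv}{2}+\ln(1-v)+\frac\eta2\Big]+2v\ln v-\frac{2t_0}{\hat x}
\ \ge\ \frac\eta4-2e^{-\hat x/8}-\frac{2\hat x}{W}\ >\ 0 .
\]
There are polynomially many joint laws. The second moment method thus gives
$\mathbb P(F=0)\ge\exp[-28\nu k^2t_0^2-o(N)]\ge\exp[-C\nu L^4W]$.

{\em Concentration.} Adding an edge raises $F$ by an amount between $0$ and the
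number of sets of an optimal tuple that contain both its ends. For a random
pair, this number is asymptotically binomial with parameters $k$ and $\rho^2$,
whatever the tuple. Let $\phi(v)=e^v-1-v$ and $0<\theta\le1$. As $k\rho^2$ is
small, $\mathbb E\phi(\theta\,{\rm Bin}(k,\rho^2))\le k\rho^2\theta^2$.

View the edges in $S$ as a limit of many independent slots, each empty or
holding a uniform pair, and reveal the slots in turn. A martingale increment of
$F$ equals $\Gamma-\mathbb E\Gamma$, where $\Gamma\ge0$ is the conditional mean
increase of $F$ caused by the content of the slot. We have
$\mathbb Ee^{\pm\theta(\Gamma-\mathbb E\Gamma)}\le\exp\mathbb E\phi(\theta\Gamma)$.
On average about $\nu W^2/2$ slots are filled, so Jensen's inequality gives
$\mathbb Ee^{\pm\theta(F-\mathbb EF)}\le\exp[\nu k\hat x^2\theta^2/2+o(N)]$.
Multiplying these two bounds at $\theta=\eta/(6\hat x^2)$ yields
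\[
\mathbb P(F=0)\ \mathbb P(F\ge\nu k\eta/3)\le\exp[-\nu k\eta^2/(36\hat x^2)+o(N)] .
\]
Hence $S$ fails with probability at most $\exp(-\nu W^{3/2}L^{-11})$. There are
at most $e^{2\nu WL}$ choices of $S$. \eop

We now arrange the colors in levels. Put $W_\ell=(1+\eta)^\ell W_0$ and define
$\lambda_\ell$ by $(1+4\eta)\mu(\lambda_\ell)=W_\ell$. We keep the $O(L^5)$
levels with $\lambda_\ell\le3L$, and assume from now on that the conclusions of
Lemma~\ref{ind} hold for all of them. Level $0$ consists of the first
$a_0=\lceil4W_0\rceil+2$ colors. Level $\ell+1$ adds
$n_\ell=\lfloor\eta W_\ell/\lambda_\ell\rfloor+1$ {\em working}\/ colors and one
{\em parking}\/ color, bringing the total to $a_{\ell+1}=a_\ell+n_\ell+1$.

A proper coloring of $G[S]$ is {\em $\ell$-nested}\/ if it uses only non-parking
colors $\le a_\ell$ and, for each $j\le\ell$, the nodes of color $\le a_j$ have
mass at most $W_j$. This property survives restriction to a subset, and also an
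increase of $\ell$.

\begin{lemma}\label{nest}
If $w(S)\le W_\ell$, then $G[S]$ has an $\ell$-nested coloring. Any two are
joined by single-node recolorings through proper colorings of $G[S]$ with colors
$\le a_\ell$.
\end{lemma}

\pf If every subgraph of a graph has a node of degree at most $k$, then its
colorings with $k+2$ or more colors exist and are connected by single-node
recolorings~\cite{DFFV}. This settles $\ell=0$.

Assume the claim for $\ell$, and let $w(S)\le W_{\ell+1}$. A {\em shell}\/ is a
list of $n_\ell$ disjoint independent sets, possibly empty, whose complement in
$S$ has mass at most $W_\ell$. We call this complement the {\em core}. An
$(\ell+1)$-nested coloring is a shell together with an $\ell$-nested coloring of
its core.

Suppose that the shells of $\sigma$ and $\tau$ differ in at most one entry, $J$
versus $J'$. Starting from $\sigma$, move the nodes of $J'$ to the parking color
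of level $\ell+1$. What remains of the core of $\sigma$ lies in the core of
$\tau$, and both colorings are $\ell$-nested on it. By induction we can give it
the colors of $\tau$, since colors $\le a_\ell$ occur nowhere else. Next give
each node of $J\setminus J'$ its color in $\tau$. Finally move $J'$ to the color
vacated by $J$. We have reached $\tau$.

It remains to construct a shell, and to join any two shells by changing one entry
at a time. A shell must cover $n=(|S|-\lfloor\nu W_\ell\rfloor)_+$ nodes, and can
be trimmed to cover exactly $n$. If $n>0$, any $|S|-3n$ nodes have mass at least
$(1-2\eta)W_\ell-3/\nu\ge(1+\eta)\mu(\lambda_\ell)$. Repeated use of
Lemma~\ref{ind} therefore gives a shell on exactly $n$ nodes that avoids any $2n$
given nodes. So it suffices to join two trimmed shells with disjoint supports.
Replace their entries one by one, starting with the replacements that increase
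the size. The number of covered nodes never falls below $n$. \eop

Let $K(i)=W_\ell$ for the largest $\ell$ with $a_\ell\le i$. This is the mass
that $i$ colors can handle. Consecutive $\lambda_\ell$ differ by $O(\eta)$, so
$a_\ell=[1+O(\eta)]\int_{L/2}^{\lambda_\ell}d\mu(x)/x+O(L\sqrt m)$. Integrating
by parts,
\begin{align}
a_\ell&=e^{\lambda_\ell/2-1}\big[1+2/\lambda_\ell+4/\lambda_\ell^2+O(L^{-3})\big]
&&(\lambda_\ell\ge0.9L),\label{al}\\
K(i)&=i\,\big[L+2\ln(i/m)+O(1/L)\big]&&(m/L^2\le i\le2q).\label{cap}
\end{align}
In particular $K(q)\ge c$. We define $\Gi$ as the component of $\Sol$, under
single-node recolorings, that contains the $\ell$-nested colorings of $G$ for the
largest $\ell$ with $a_\ell\le q$. These colorings leave a color unused, so $\Gi$
is invariant under color permutations.

\begin{lemma}\label{crit}
Let $\sigma$ be a proper coloring of $G$ with $Q\le2q$ colors, and let $w_i$ be
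the mass of the nodes of color $\le i$. Suppose that $\sigma$ is $\ell$-nested on
the nodes of color $\le a$, where $a_\ell\le a\le Q$, and that $w_{i+1}\le K(i)$
for $a\le i<Q$. Then single-node recolorings within $Q$ colors lead from $\sigma$
to an $\ell'$-nested coloring of $G$ with $a_{\ell'}\le Q$. For $Q=q$, this means
$\sigma\in\Gi$.
\end{lemma}

\pf Suppose that the first $i$ classes carry a nested coloring whose levels lie
within the first $i$ colors. Since $w_{i+1}\le K(i)$, the first $i+1$ classes
also have such a coloring $\tau$. Use Lemma~\ref{nest} to bring the first $i$
classes to $\tau$, then recolor class $i+1$ according to $\tau$. \eop

\paragraph*{Obstructions to rearrangement --}
Let an assignment $\sigma$ have classes $V_i$ of masses $x_i=L+\xi_i$. Counting
its monochromatic pairs gives
\begin{equation}\label{first}
\mathbb P(\sigma\in\Sol)\le q^{-N}\exp\big[N\st-\nu\|\xi\|^2/2+o(N)\big] .
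\end{equation}
We use the planting argument of Ref.~\onlinecite{ACO}. In the {\em planted
graph}, nodes of different classes are joined independently with a probability
$p$ chosen to give $M$ edges on average. If $\|\xi\|^2\le3m$, then
$1/\nu\le p\le2/\nu$. The planted graph has exactly $M$ edges with probability at
least $N^{-2}$, and is then distributed as $G$ given $\sigma\in\Sol$.

Suppose that an event has planted probability at most $e^{-\nu z+o(N)}$ for each
$\sigma$ in a family of such assignments, where $z>0$ is fixed. By Markov's
inequality, w.h.p.\ it occurs for at most $e^{N\st-\nu z+o(N)}$ solutions in the
family. These are a vanishing fraction of $\Sol$. Likewise, (\ref{first}) shows
that a uniform solution is w.h.p.\ {\em balanced}, meaning that all
$|\xi_i|\le q^{-2}$.

In the rest of this section we work in the planted graph. We allow $Q\le2q$
colors, adding $Q-q$ empty classes. Let $\kappa=\e/50$, so that
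$2q\le e^{(1-20\kappa)L}$. A class is {\em regular}\/ if $|\xi_i|\le\kappa L/2$,
and $k_{\rm irr}$ is the number of other classes. In a coloring $\tau$, a color
{\em holds}\/ a regular class if it covers all of it except for a mass at most
$\kappa L$. It {\em weakly holds}\/ the class if the exception is at most
$2\kappa L$. Let $a(\tau)$ be the number of colors that hold no class.

An {\em $a$-state}\/ is a proper coloring $\tau$ with a choice of $Q-a$
{\em solid}\/ colors, each matched to a class that it weakly holds. Every color
that holds a class is required to be solid. The other $a$ colors are
{\em liquid}. Exactly $a$ classes are unmatched. Let $A$ be the set of regular
unmatched classes and $R$ their union. The number of possible matchings does not
depend on $N$, so in union bounds we may treat the matching as fixed.

We will use the following observation:
\begin{equation}\label{cross}
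\parbox{0.85\linewidth}{if $k_{\rm irr}<a\le a(\tau)$, then any path from
$\sigma$ to $\tau$, with moves of at most $\delta N$ nodes, contains an
$a$-state.}
\end{equation}
Indeed, take the first coloring on the path with at most $Q-a$ holding colors.
Its predecessor has more than $Q-a$ holding colors, and these still hold weakly,
because a move has mass at most $\kappa L$.

In a state, let $U$ be the set of liquid nodes in matched classes, and
$u=w(U)$. An {\em intruder}\/ is a node whose color is solid and is matched to a
class other than its own. Draw an arrow from each intruder to each of its
neighbors in that class. Every arrow ends at an intruder or in $U$.

\begin{lemma}\label{aval}
Fix the matching, a set $S$ of nodes, and $z>0$. With probability at least
$1-e^{-\nu z}$, in every state the set $D$ of intruders that lie in $S$, or can
be reached from $S$ along arrows, satisfies
\[
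\kappa L\,w(D)\le z+u\ln(1/\kappa)+w(S)\,e^{-\kappa L}.
\]
\end{lemma}

\pf Exploring the arrows gives a forest with roots in $S$. Its nodes are the
intruders of $D$, labeled by their colors, and some dead ends in $U$. It occupies
a mass at most $2\kappa L$ in each matched class. Each intruder has no neighbor
outside the forest in the class matched to its color. These are at least
$(1-3\kappa)L\nu$ absent edges per intruder, all distinct. A given labeled forest
with $j$ edges thus occurs with probability at most
$(2/\nu)^je^{-(1-3\kappa)L|D|}$.

Give a weight $e^{\kappa L}$ to each intruder and $\kappa$ to each dead end. Let
$\omega_n$ be the largest sum, over trees of depth less than $n$ rooted at a
given intruder, of the weight times this probability bound. Then $\omega_0=0$ and
\[
\omega_{n+1}\le Q\,e^{-(1-4\kappa)L}\exp[(2+\kappa)L(\kappa+\omega_n)] .
\]
By induction, $\omega_n\le e^{-\kappa L}$. So the expected total weight of the
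forests that occur is at most $(1+e^{-\kappa L})^{|S|}$. Apply Markov's
inequality. \eop

The {\em pattern}\/ of a state is its restriction to the liquid nodes of
$R\cup U$. Let $f$ be the mass of the non-liquid nodes of $R$, all of which are
intruders. For $i\in A$, let $r_i$ be the largest mass of $V_i$ in a single
color, and $r_i'$ the largest in a single liquid color. Put
$\varrho=\sum_A(r_i-1)_+$ and $\varrho'=\sum_A(r'_i-1)_+$.

Let $Y\ge2$ be a constant depending on $\e$, to be chosen later. For an integer
$b\ge a$ with $e^{-Y}m\le b\le2q$, define
\[
y=\ln\frac bm,\qquad
B=\sum_{i\in A}\Big(x_iy-\frac{L\xi_i}{2}\Big)+\frac{L^2}{2}k_{\rm irr},\qquad
\Phi=\kappa Lu+\Big(y+\frac{\kappa L}{5}\Big)\varrho'-3Lf .
\]
Note that $0\le y+\kappa L/5\le L$, and that $\Phi$ depends only on the pattern.

\begin{lemma}\label{patt}
Fix the matching and $b$. The sum over all possible patterns of
$e^{\nu\Phi}\,\mathbb P(\text{the pattern is proper})$ is at most
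$e^{\nu(B+a)+o(N)}$.
\end{lemma}

\pf Let $t_{ij}$ be the mass of class $i$ with liquid color $j$ in the pattern,
and $\bar t_j=\sum_it_{ij}$. Since $\bar t_j^{\,2}/2\ge L\bar t_j-L^2/2$, the
pattern is proper with probability at most
\[
\exp\Big[-\frac\nu2\Big(\sum_j\bar t_j^{\,2}-\sum_{ij}t_{ij}^2\Big)\Big]
\le\exp\Big[\nu\Big(\frac{aL^2}{2}+\sum_{ij}\big(t_{ij}^2/2-Lt_{ij}\big)\Big)\Big].
\]
This bound and $e^{\nu\Phi}$ both factorize over classes.

In a matched class $t_{ij}\le2\kappa L$, so each node of $U$ contributes at most
$e^{-(1-2\kappa)L}$. Summing over $U$ and its colors gives at most
$(1+ae^{-(1-2\kappa)L})^N\le e^{\nu a/2}$.

Now consider a class of $A$ with mass $x$, liquid parts $t_1,\dots,t_a$ and
remainder $f_i$. Liquid colors hold no class, so $t_j\le(1-\kappa/2)L$. The
number of splittings with these masses is at most $e^{\nu H}$, where
\[
H=\sum_jt_j\ln\frac{x}{t_j}+f_i\ln\frac{x}{f_i}
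\le x\ln b-\sum_jh(t_j|x/b)+(L+1)f_i+xe^{-L}.
\]
Apply (\ref{elem}) with $t_0=x/b$. Checking endpoints, $g\ge0$ on
$[e^2t_0,1]$ and $g\ge y+\kappa L/5$ on $[1,(1-\kappa/2)L]$. The class therefore
contributes at most $\exp\{\nu[x\ln b-Lx+1/2]+o(N)\}$, its share of
$e^{\nu\Phi}$ included. Finally, $x_i\ln b-Lx_i+L^2/2=x_iy-L\xi_i/2$ and
$a=|A|+k_{\rm irr}$. \eop

Lemma~\ref{aval} with $S=R$ gives $Lf\le C(z+u+a)$. Also $\varrho\le\varrho'+f$.
Combining these with Lemma~\ref{patt} and Markov's inequality, we obtain our main
estimate. With probability $1-e^{-\nu z+o(N)}$, for all states and all allowed
$b$,
\begin{equation}\label{key}
(y+\kappa L/5)\,\varrho-C(z+a)\ \le\ \Phi\ \le\ B+a+z .
\end{equation}

We also need a cruder count. It treats the classes separately, in the spirit of
Ref.~\onlinecite{AN}.

\begin{lemma}\label{count}
Take $b\le q$ classes, each of mass at most $b/4$, and a set $\mathcal H$ of
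regular classes among them. The expected number of proper $b$-colorings of their
union in which all classes of $\mathcal H$ are weakly held is at most
\[
\exp\Big\{\nu\Big[\frac{\|\xi\|^2}{2}+\sum_{i\in\mathcal H}x_ie^{-\kappa L}
+\sum_{i\notin\mathcal H}\Big(x_i\max\{\ln b-x_i/2,\,1\}+\frac{28x_i^2}{b}\Big)\Big]+o(N)\Big\}.
\]
\end{lemma}

\pf By convexity, $\sum_j\bar t_j^{\,2}\ge\sum_ix_i^2-\|\xi\|^2$. So a coloring
is proper with probability at most
$e^{\nu\|\xi\|^2/2}\prod_i\exp[-\nu(x_i^2-\sum_jt_{ij}^2)/2]$. In a weakly held
class, each node outside the main color contributes at most
$be^{-(1-3\kappa)L}\le e^{-\kappa L}$ after summing over its color. For any other
class, the exponent including the entropy is
$x\ln b-x^2/2-\sum_j[h(t_j|x/b)-t_j^2/2]$. Apply (\ref{elem}), using
$g\ge\min\{0,\ln b-1-x/2\}$ on $[e^2x/b,x]$. \eop

Take $b=q$ and $\|\xi\|^2\le3m$, with at most $m$ classes outside $\mathcal H$.
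Put $s=\ln(q/m)\ge C_0/2$. Since $\ln q-x_i/2=s-\xi_i/2$, the square bracket is
at most $CmL(s+1)+ce^{-\kappa L}$. Here $mL/c=e^{-s}$. For $C_0$ large, it
follows that with probability $1-e^{-2\nu m+o(N)}$,
\begin{equation}\label{stuck}
\text{at most $e^{\e N}$ proper $q$-colorings hold $q-m$ or more classes of $\sigma$.}
\end{equation}

\paragraph*{Counting solutions in the largest cluster --}
We begin with the upper bound of Theorem~\ref{T1}. Discard the solutions with
$\|\xi\|^2\ge(8/e-\e)m$. Discard also those for which (\ref{stuck}) fails, or
(\ref{key}) fails with $z=2m$. By (\ref{first}) and planting, w.h.p.\ we discard
at most $\exp[N\st-\nu(4/e-\e/2)m+o(N)]$ solutions. Since $\nu m=Nd_*/L$, it
suffices to show that every remaining $\sigma$ has a cluster of entropy at most
$\e$.

Suppose not. By (\ref{stuck}), the cluster contains a $\tau$ with $a(\tau)\ge m$.
We have $k_{\rm irr}=O(m/L^2)$, so (\ref{cross}) provides an $a$-state for every
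integer $a\in[e^{-Y}m,m/e]$. With $b=a$, inequality (\ref{key}) gives $B\ge-Cm$.
On the other hand $\sum_A|\xi_i|\le2m$, whence
$B=aL\ln(a/m)-(L/2)\sum_A\xi_i+O(m)$. Therefore
\[
-\sum_{i\in A}\xi_i\ \ge\ 2a\ln(m/a)-O(m/L).
\]
Let $\zeta(v)$ be the $\lceil vm\rceil$-th largest of the numbers $(-\xi_i)_+$,
and let $\psi(v)=2\ln(1/v)-2$. The last inequality shows that
$\int_0^v\zeta\ge\int_0^v\psi-O(1/L)$ for $e^{-Y}\le v\le1/e$. Integrate this
against $2\,dv/v$. With $\psi_Y=\min\{\psi,2Y-2\}$, we get
\[
\int_0^{1/e}\zeta\,\psi_Y\ \ge\ \int_0^{1/e}\psi\,\psi_Y-O(1/L)\ \ge\ \int_0^{1/e}\psi_Y^2-O(1/L).
\]
By the Cauchy-Schwarz inequality, $\|\xi\|^2/m\ge\int_0^{1/e}\psi_Y^2-O(1/L)$.
As $Y\to\infty$ the integral tends to $\int_0^{1/e}\psi^2=8/e$. Choosing $Y$ so
that it exceeds $8/e-\e/2$, we reach a contradiction.

For the lower bound, we recolor a block of classes with graded sizes.

\begin{lemma}\label{many}
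Let $(1+\e/2)m\le a\le q$ and $|w(S)-aL|\le1$. Then $G[S]$ has at least
\[
\exp\big\{\nu\big[aL\ln(a/m)-4m\,e^{2m/a-1}-O(m/L+a/L^3)\big]\big\}
\]
proper colorings with colors $1,\dots,a$. If $a\le Cm$, they can be chosen so
that completing any of them outside $S$, by $q-a$ further independent classes of
mass at most $L+q^{-2}$, gives an element of $\Gi$.
\end{lemma}

\pf Put $a'_\ell=a_\ell+\lceil m/L^3\rceil$ and $E=e^{\lambda_\ell/2-1}$. For
levels with $L\le\lambda_\ell\le L+2$, formula (\ref{al}) gives
\[
W_\ell+(a-a'_\ell)\lambda_\ell-aL=a(\lambda_\ell-L)-E\,(2+4/L)+O(m/L^2).
\]
This exceeds $1$ at the last such level. Take the first such level at which it
exceeds $1$, and write $\lambda_\ell=L+\chi$. Then $a'_\ell<a$ and
\begin{equation}\label{chi}
a\chi\le E\,(2+4/L)+O(m/L^2+a\eta).
\end{equation}
In particular $\chi\le3m/a+O(\eta)$, so $E\le m\,e^{2m/a-1}[1+O(\eta)]$.

As long as the uncolored part of $S$ has mass $W>W_\ell$, remove from it an
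independent set of $k=\lceil\nu\lambda_\ell\rceil$ nodes. Give these sets the
colors $a,a-1,\dots$ in turn. At most $a-a'_\ell$ sets are needed. Give the rest
an $\ell$-nested coloring.

Every set of $\lfloor\nu W_\ell\rfloor$ nodes contains an independent $k$-set. By
double counting, each step offers at least $(W/W_\ell)^k$ choices. The logarithm
of the number of colorings, divided by $\nu$, is thus at least
\[
\int_{W_\ell}^{w(S)}\ln\frac{W}{W_\ell}\,dW=aL\ln\frac{aL}{W_\ell}-aL+W_\ell-O(L).
\]
Since $W_\ell=(1+4\eta)(L+\chi)E$ and $E=me^{\chi/2-1}$, this falls short of
$aL\ln(a/m)$ by at most
\[
a\chi\,(L/2+1)-LE+O(aL\eta+L)\ \le\ 4E+O(m/L+a/L^3),
\]
where we used (\ref{chi}).

For the last claim we apply Lemma~\ref{crit}, starting from the first $a_\ell$
colors. The definition of the levels gives
$K(i)\ge W_\ell+\lambda_\ell\,(i-a_\ell-C\eta i)_+$ for $i\ge a_\ell$. For
$a_\ell\le i<a$ we have $w_{i+1}\le W_\ell+(k/\nu)(i+1-a'_\ell)_+$. This is at
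most $K(i)$, because $\eta i=O(m/L^4)$. For $i\ge a$ we have
$w_{i+1}\le(i+1)L+2\le K(i)$, by (\ref{cap}). \eop

Let $\mathcal R_a(\sigma)$ be the set of solutions whose classes $a+1,\dots,q$
are those of $\sigma$. These sets partition $\Sol$. Take $a=\lceil Tm\rceil$ for
a large constant $T=T(\e)$. By Lemma~\ref{count} with $\mathcal H=\emptyset$ and
planting, w.h.p.\ at least half of all solutions are balanced and satisfy
$|\mathcal R_a(\sigma)|\le\exp\{\nu[aL\ln(a/m)+CL^2]\}$. So at least
$\frac12|\Sol|\exp\{-\nu[aL\ln(a/m)+CL^2]\}$ of the sets $\mathcal R_a$ contain a
balanced solution. Applying Lemma~\ref{many} to each of them,
\[
|\Gi|\ \ge\ \tfrac12|\Sol|\exp\big\{-\nu m\,[4e^{2/T-1}+O(1/L)]\big\}.
\]
For $T$ large this completes the proof of Theorem~\ref{T1}.

\paragraph*{Counting clusters around a solution --}
We turn to Theorem~\ref{T2}. For (a), label the classes of a solution in
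increasing order of size, so that $w_i\le iL$. Let $a=\lfloor(1+\e)m\rfloor$. By
(\ref{cap}), $K(i)\ge(i+1)L$ for $a\le i\le q$. We can thus replace the coloring
of the first $a$ classes by a nested one. This changes at most $aN/q$ nodes, and
the result lies in $\Gi$ by Lemma~\ref{crit}.

For (b) and (c), take the classes to be those of $\varsigma$. We may assume that
$\varsigma$ is balanced, and that the planted estimates hold with $z=1$. View
each solution $\tau$ as an $a$-state by declaring all weakly holding colors
solid. Here $k_{\rm irr}=0$ and $B=aLy+O(1)$.

{\em The gap.} In a $0$-state $u=0$. Lemma~\ref{aval} with $S=V_i$ then shows
that each class has all but a mass $1$ in its matched color.

Now let $a\ge1$ and take $b=\max\{a,\lceil m/e\rceil\}$. Inequality (\ref{key})
gives $(y+\kappa L/5)\varrho\le aLy+Ca$. This forces $y\ge-C/L$, and hence $b=a$.
In terms of $X=aL-\varrho>0$, it reads
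\begin{equation}\label{yX}
yX\ \ge\ \kappa L\varrho/5-Ca .
\end{equation}
Either $X\ge aL/2$, or $\varrho\ge aL/2$ and we can use (\ref{yX}) with $y\le L$.
In both cases $a\le CX/L$. Since $y=\ln[(X+\varrho)/(mL)]$, we also have
\begin{equation}\label{XlnX}
aLy-(y+\kappa L/5)\varrho\ \le\ yX-\varrho\ \le\ X\ln\frac{X}{mL}.
\end{equation}
The left side is at least $-Ca\ge-CX/L$, so $X\ge(1-C/L)\,mL$.

The nodes on which $\tau$ differs from any given $0$-state have mass at least
\begin{equation}\label{dist}
\sum_{i\in A}(x_i-1-r_i)\ \ge\ X-3a\ \ge\ (1-C/L)X .
\end{equation}
As $mL/c=d_*$, the $0$-states are at distance at least $(1-C/L)d_*$ from all
other solutions.

{\em The cluster of $\varsigma$.} Given a state $\tau$, call a set $Z$
{\em closed}\/ if it consists of $R\cup U$ and some intruders, and no arrow
leaves it. Let $\tau_Z$ agree with $\tau$ on $Z$, and give every other node the
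color matched to its class. Then $\tau_Z$ is a solution, since a monochromatic
edge would be an arrow leaving $Z$. If $Z$ contains all intruders, then
$\tau_Z=\tau$. Suppose that each intruder outside $Z$ reaches at most $\delta N$
nodes outside $Z$, itself included. Adding these reachable sets one at a time
then shows that $\tau_Z$ and $\tau$ lie in the same cluster.

For a $0$-state this condition holds with $Z=\emptyset$, by Lemma~\ref{aval}
applied to every single node with $z=\kappa L\delta c/2$. Moreover
$\tau_\emptyset$ is a color permutation of $\varsigma$. Together with the gap,
this shows that the $0$-states are exactly the cluster of $\varsigma$ and its
permuted images. By Lemma~\ref{count}, they have entropy at most
$e^{-\kappa L}+2/c\le q^{-\e/100}$. This proves (b).

{\em Upper bound in (c).} Let $\tau$ be within distance $d$ of $\varsigma$, with
$a\ge1$. Start from the smallest closed set $Z$. As long as some intruder reaches
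more than $\delta N$ nodes outside $Z$, add them to $Z$. This happens at most
$1/\delta$ times, and the final $\tau_Z$ lies in the cluster of $\tau$. It is
therefore enough to count the possible $\tau_Z$.

Given the matching, $\tau_Z$ is determined by the pattern and by a labeled forest
spanning the intruders of $Z$. The roots are the non-liquid nodes of $R$ and at
most $1/\delta$ other nodes. Each intruder of $Z$ has no neighbor outside $Z$ in
the class matched to its color, and $Z$ has mass at most $2\kappa L$ in that
class. These conditions, and the forest edges, involve no pair of liquid nodes.
For a given pattern, the bound $\omega_n\le1$ from Lemma~\ref{aval} thus shows
that the expected number of such forests is polynomial in $N$.

By Lemma~\ref{patt} and planting, w.h.p.\ the sum of $e^{\nu(\Phi-B)}$ over all
possible $\tau_Z$ with a given matching is at most $e^{\nu(a+1)+o(N)}$. By
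(\ref{key}) and (\ref{XlnX}), each of them has $B-\Phi\le X\ln[X/(mL)]+Ca$. By
(\ref{dist}), $X\le(1+C/L)\,cd$, and so $a\le Ccd/L$. Hence
\[
\Sigma_d(d)\le(1+C/L)\,d\,[\ln(d/d_*)+C/L].
\]

{\em Lower bound in (c).} Take $a=\lfloor dq\rfloor-1$. All of
$\mathcal R_a(\varsigma)$ lies within distance $d$ of $\varsigma$. By
Lemma~\ref{many}, this set has at least $\exp\{\nu[aL\ln(a/m)-Ca]\}$ elements.

Call a solution $\tau$ {\em good}\/ if its cluster meets $\mathcal R_a(\tau)$ in
at most $e^{\nu a}$ solutions. The cluster of a uniform solution consists of
$0$-states relative to that solution. So a uniform solution is w.h.p.\ good, by
Lemma~\ref{count} with $b=a$ and all $a$ classes in $\mathcal H$. Since the sets
$\mathcal R_a$ partition $\Sol$, w.h.p.\ at least half of
$\mathcal R_a(\varsigma)$ is good. It then meets at least
$\frac12|\mathcal R_a(\varsigma)|e^{-\nu a}$ clusters. This gives
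$\Sigma_d(d)\ge d\,[\ln(d/d_*)-C/L]$, and Theorem~\ref{T2} is proved.

\paragraph*{Generalization to additional colors --}
The clusters can also be joined by allowing extra colors along the way instead of
larger moves. The same estimates give the number required.

\begin{theorem}
Under (\ref{range}), w.h.p.\ any two solutions are joined by single-node
recolorings through proper $(q+k)$-colorings if
$k=\lceil(2/e+\e)\,m/L\rceil$. W.h.p.\ this fails if
$k=\lfloor(2/e-\e)\,m/L\rfloor$.
\end{theorem}

\pf For the first claim, list the $k$ empty classes first and the others in
increasing order of size. Then $w_i\le(i-k)L$ for $i\ge k$. The minimum of
$2i\ln(i/m)$ is $-2m/e$, so (\ref{cap}) gives
\[
K(i)\ge iL-2m/e-O(m/L)\ge(i+1-k)L\qquad(k\le i<q+k).
\]
Apply Lemma~\ref{crit} with $a=k$, and then Lemma~\ref{nest}. Relabeling the
classes is harmless, since a color is unused.

For the second claim, start from a uniform solution $\varsigma$, with $Q=q+k$ and
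$k_{\rm irr}=k$. For $a=b=\lfloor m/e\rfloor$ we have
$B=-mL/e+kL^2/2+O(m)\le-\e mL/3$. So (\ref{key}) with $z=1$ excludes $a$-states.
By (\ref{cross}), every coloring reachable from $\varsigma$ holds more than $q-m$
classes. By (\ref{stuck}), at most $e^{\e N}<|\Sol|$ solutions do. \eop

\paragraph*{Conclusions --}
For large $q$ and in the range (\ref{range}), the entropic and the geometric
structure of $q$-COL are controlled by the same number $e^{-\st}$. It gives the
gap around a typical cluster, the move size that connects all solutions, and,
after multiplication by $4/(eL)$, the entropy missing from the largest cluster.
Unlike the dominant clusters found for $q=3$ in Ref.~\onlinecite{MPR}, the giant
cluster constructed here contains an exponentially small fraction of the
solutions. This is why results about typical solutions do not detect it.

Our proofs do not cover small $q$ or the two ends of the Hard-SAT phase. They do
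not determine $\Sigma_s(s)$ at intermediate entropies, and they do not exclude
other clusters of comparable size. The paths inside $\Gi$ use nearly maximum
independent sets, so they do not provide an efficient coloring algorithm.

\end{document}
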